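# Unlearnable families with a unique computable numbering

Claude

*Autonomous unpublished manuscript*

*Keywords:* computably enumerable sets, computable numberings, inductive inference

**Abstract.** Ambos-Spies, Badaev and Goncharov used a priority construction to obtain a computable family of c.e. sets which is not TxtEx-learnable although it has only one computable numbering up to equivalence. We define such a family by an explicit formula and verify both properties directly. The family consists of one infinite set together with finite sets, and no priority argument is needed. A variant of the family is not even TxtBC-learnable. This answers the second open problem of their paper.

## 1. Introduction

Inductive inference and the theory of computable numberings both ask how to find a name for a computably enumerable (c.e.) set from a given family. A learner in the sense of Gold [6] has to find it from a list of the elements of the set. A reduction between numberings has to find it from a program for the set. Tasks of these two kinds have been compared, in terms of standardizing operations, by Jain and Sharma [10] and by Gao, Jain, Stephan and Zeugmann [5].

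As reported in [2], Stephan conjectured that the following two properties of a computable family $\mathcal A$ coincide.

(i) Some learner TxtEx-learns $\mathcal A$.

(ii) Any two computable numberings of $\mathcal A$ are $\mathbf 0'$-equivalent.

The implication from (i) to (ii) was known to him. The main theorem of Ambos-Spies, Badaev and Goncharov [2, Theorem 4.1], announced in [1], says that (i) can fail even when all computable numberings are *computably* equivalent. Their proof is the only one we know of. It sets up requirements for all learners and all numberings, settles their conflicts by freezing and cancelling parts of the family, and completes each reduction from the outcomes of the strategies of higher priority. A second construction [2, Theorem 6.1] gives a family which satisfies (ii) and is not TxtBC-learnable. For this second result they also mention, without describing it, an explicit example due to Stephan. They ask whether the two theorems have a common strengthening [2, Open Problem 2].

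We prove the main theorem without requirements or strategies (Theorem 3.1 below). Our family consists of a c.e. set $S$ and of finite sets $S_n\cup\{z\}$, where $S_n$ is the part of $S$ enumerated in $n$ steps and $z\notin S$. Finitely many elements of $S$ never rule out all the finite members, and this is what defeats a learner. A program for $S_n\cup\{z\}$, however, reveals an upper bound on $n$, and this is all that a reduction needs. The same set $S$ then gives the common strengthening (Theorem 4.1 below).

The ingredients have a history. The set $S$ is a thin diagonal set in the manner of Post's simple set [12]. The use of a program to bound how far its output must be inspected comes from Friedberg's counterexample on effective operations [4], and was studied systematically by Hoyrup and Rojas [8]. Locking sequences are due to Blum and Blum [3]. Finally, it was known that a family with a unique computable numbering may have a member which no finite subset singles out; see Selivanov [13] and Goncharov and Badaev [7]. We claim no novelty for that feature of our examples.

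Section 2 fixes the notation and proves the two classical facts that we use. Section 3 contains the proof of the main theorem. Section 4, which is not needed for that proof, treats behaviorally correct learning. Section 5 closes with a question.

## 2. Preliminaries

We fix a standard enumeration $\varphi_e$ of the partial computable functions and a computable pairing bijection $\langle\cdot,\cdot\rangle$. Let $W_e=\operatorname{dom}\varphi_e$ and $K=\{n:\varphi_n(n)\downarrow\}$. An *index* of a set $L$ is a number $e$ with $W_e=L$.

A *computable numbering* of a family $\mathcal A$ is a surjection $\alpha:\mathbb N\to\mathcal A$ such that the sets $\alpha(x)$ are uniformly c.e. A family which has one is *computable*. A numbering $\gamma$ is *reducible* to $\alpha$ if $\gamma=\alpha\circ g$ for a computable function $g$, and mutually reducible numberings are *equivalent*. Allowing $g\le_T K$ gives $\mathbf 0'$-equivalence. A numbering $\alpha$ is *positive* if the relation $\alpha(z)=\alpha(z')$ is c.e.

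**Lemma 2.1** ([11]). *If a numbering $\gamma$ is reducible to a positive numbering $\alpha$ of the same family, then $\gamma$ and $\alpha$ are equivalent.*

**Proof.** Let $\gamma=\alpha\circ g$. Given $z$, search for an $x$ with $\alpha(g(x))=\alpha(z)$. The search is effective because $\alpha$ is positive, and it succeeds because $\gamma$ is onto. □

Let $L^*$ be the set of finite strings over $L$. A *text* for a nonempty set $L$ is an infinite sequence with range $L$. A *learner* is a partial computable function $M:\mathbb N^*\to\mathbb N$. It *TxtBC-learns* $L$ if, on every text for $L$, it outputs an index of $L$ on all but finitely many initial segments. It *TxtEx-learns* $L$ if, in addition, its output on every such text is eventually constant. A family is *learnable* in either sense if one learner learns all of its members.

**Lemma 2.2** (locking sequences; [3], see also [9]). *Let $L\ne\emptyset$.*

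(a) *If $M$ TxtBC-learns $L$, there is $\sigma\in L^*$ such that $M(\sigma\tau)$ is an index of $L$ for all $\tau\in L^*$.*

(b) *If $M$ TxtEx-learns $L$, there is such a $\sigma$ which also satisfies $M(\sigma\tau)=M(\sigma)$ for all $\tau\in L^*$.*

**Proof.** Otherwise every $\sigma\in L^*$ has an extension in $L^*$ on which $M$ gives no index of $L$ or, in case (b), gives a value other than $M(\sigma)$. Alternately append the next element of a fixed text for $L$ and pass to such an extension. This produces a text for $L$ on which $M$ fails. □

*Remark.* Lemma 2.2 also gives the known implication from (i) to (ii) (cf. [10] and [2, Section 3]). Let $M$ TxtEx-learn a family with computable numberings $\alpha$ and $\beta$. The oracle $K$ recognizes the indices of $\emptyset$, so let $\alpha(x)\neq\emptyset$. Using $K$, search for $y$ and $\sigma\in(\alpha(x)\cap\beta(y))^*$ such that $M(\sigma)\downarrow$ and no $\tau\in\alpha(x)^*\cup\beta(y)^*$ has $M(\sigma\tau)\downarrow\ne M(\sigma)$. The lemma provides such a pair, and every such pair satisfies $\alpha(x)=W_{M(\sigma)}=\beta(y)$.

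## 3. A non-TxtEx-learnable class with a unique numbering

**Theorem 3.1** ([2, Theorem 4.1]). *Some computable family $\mathcal A$ of c.e. sets is not TxtEx-learnable although any two of its computable numberings are equivalent.*

**Proof.** Call $n$ the *level* of the number $\langle n,y\rangle$, and let

$$S=\{\langle n,y\rangle:\ \varphi_e(n)=\langle n,y\rangle\text{ for some }e\le n\}.$$

The set $S$ is c.e. and has at most $n+1$ elements of level $n$. It is infinite, since it contains $\langle n,0\rangle$ for all large $n$. By its definition,

$$\varphi_e(n)=\langle n,y\rangle\notin S\ \Rightarrow\ n<e. \tag{1}$$

Let $S_n$ be the finite part of $S$ enumerated within $n$ steps. For $z=\langle n,y\rangle$ put

$$\alpha(z)=\begin{cases}S&\text{if }z\in S,\\ S_n\cup\{z\}&\text{if }z\notin S,\end{cases}$$

and let $\mathcal A=\{\alpha(z):z\in\mathbb N\}$.

The numbering $\alpha$ is computable: enumerate $S_n\cup\{z\}$, and add all of $S$ if $z$ appears in $S$. It is positive, since $\alpha(z)=\alpha(z')$ holds exactly when $z=z'$ or $z,z'\in S$. By Lemma 2.1, the following two claims prove the theorem.

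**Claim 1.** *Every computable numbering $\gamma$ of $\mathcal A$ is reducible to $\alpha$.*

**Proof.** Each member of $\mathcal A$ is infinite or has an element outside $S$, so it is contained in no $S_m$. Hence, given $x$, the $s$-$m$-$n$ theorem lets us compute an index $e$ of the total function

$$\varphi_e(m)=\text{the first number enumerated into }\gamma(x)\text{ which is not in }S_m.$$

Put $g(x)=\varphi_e(e)$.

If $\gamma(x)=S$, then $g(x)\in S$, so $\alpha(g(x))=S$. Otherwise $\gamma(x)=S_n\cup\{z\}$ for some $z=\langle n,y\rangle\notin S$. Then $\varphi_e(m)=z$ for all $m\ge n$. In particular $\varphi_e(n)=z$, so $n<e$ by (1), and therefore $g(x)=z$. In both cases $\gamma(x)=\alpha(g(x))$. □

**Claim 2.** *$\mathcal A$ is not TxtEx-learnable.*

**Proof.** Suppose that $M$ TxtEx-learns $\mathcal A$. Take $\sigma$ for $S$ as in Lemma 2.2(b), and take $m$ with $\sigma\in S_m^*$. Let $\varphi_e$ be the function which, on input $n$, searches for a number $z$ of level $n$ and a string $\tau\in(S_n\cup\{z\})^*$ with

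$$M(\sigma\tau)\downarrow\ne M(\sigma),$$

and outputs $z$. By the choice of $\sigma$, no output lies in $S$.

The search succeeds for every $n\ge m$. Indeed, some $z$ of level $n$ is not in $S$. Then $\sigma$ begins a text for the member $S_n\cup\{z\}$ of $\mathcal A$, and on this text $M$ must abandon the index $M(\sigma)$ of $S$. So (1) gives $n<e$ for all $n\ge m$, which is absurd. □

Theorem 3.1 follows. □

## 4. A non-TxtBC-learnable class with a unique numbering

The next theorem implies both Theorem 4.1 and Theorem 6.1 of [2], and it answers Open Problem 2 of that paper.

**Theorem 4.1.** *Some computable family $\mathcal B$ of c.e. sets is not TxtBC-learnable although any two of its computable numberings are equivalent.*

**Proof.** We keep the set $S$ and replace each number $z$ by the infinite block $C_z=\{\langle z,i\rangle:i\in\mathbb N\}$. A learner must then predict elements of a block before seeing them, and we leave out a predicted element.

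*The family.* Let $b_n=\langle n,y\rangle$, where $y$ is least with $\langle n,y\rangle\notin S$. Note that $y\le n+1$. Put

$$P=\bigcup_{z\in S}C_z\ \cup\ \bigcup_{n\in K}\bigl(C_{b_n}\setminus\{\langle b_n,\varphi_n(n)\rangle\}\bigr). \tag{2}$$

This set is c.e. To see this, enumerate the first union. In addition, for $z=\langle n,y\rangle$, enumerate $C_z\setminus\{\langle z,\varphi_n(n)\rangle\}$ once $n$ has appeared in $K$ and all $\langle n,y'\rangle$ with $y'<y$ have appeared in $S$. Any such $z$ equals $b_n$ or lies in $S$, so the result is exactly $P$.

Let $P_n$ be the finite part of $P$ enumerated within $n$ steps. For $z=\langle n,y\rangle$ put

$$Q_z=P_n\cup C_z,\qquad \beta(z)=\begin{cases}P&\text{if }z\in S,\\ Q_z&\text{if }z\notin S,\end{cases}$$

and let $\mathcal B=\{\beta(z):z\in\mathbb N\}$.

The sets $Q_z$ are uniformly decidable and pairwise distinct. None of them contains $P$, because $P$ contains infinitely many blocks. Since $Q_z\subseteq P$ for $z\in S$, the numbering $\beta$ is computable. It is positive, since $\beta(z)=\beta(z')$ holds exactly when $z=z'$ or $z,z'\in S$. Again two claims suffice.

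**Claim 1.** *Every computable numbering $\gamma$ of $\mathcal B$ is reducible to $\beta$.*

**Proof.** We imitate the reduction of Section 3 and then correct its errors.

*A first attempt.* All members of $\mathcal B$ are infinite. So, given $x$, we can compute an index $e$ of the total function which maps $m$ to the $z$ such that $C_z$ contains the first number enumerated into $\gamma(x)$ outside $P_m$. Put $g(x)=\varphi_e(e)$, and let $\ell(x)$ be the level of $g(x)$. Note that $\gamma(x)$ meets $C_{g(x)}$.

If $\gamma(x)=Q_z$ with $z=\langle n,y\rangle\notin S$, then $\varphi_e(m)=z$ for all $m\ge n$. So $n<e$ by (1), and $g(x)=z$. Thus $\gamma(x)$ is always $P$ or $Q_{g(x)}$.

Call $x$ *misplaced* if $\gamma(x)\ne\beta(g(x))$. In that case $\gamma(x)=P$ and $g(x)\notin S$. Since $P$ then meets $C_{g(x)}$, (2) shows that

$$x\text{ misplaced}\ \Rightarrow\ \gamma(x)=P,\quad \ell(x)\in K,\quad g(x)=b_{\ell(x)}. \tag{3}$$

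*A test.* Suppose that $n=\ell(x)\in K$. Enumerate $\gamma(x)$ until either $\langle g(x),\varphi_n(n)\rangle$ or a number outside $Q_{g(x)}$ appears. Call $x$ *rejected* in the latter case. The test halts, because $\gamma(x)$ is $Q_{g(x)}$ or $P$. By (2) and (3),

$$x\text{ misplaced}\ \Rightarrow\ x\text{ rejected}\ \Rightarrow\ \gamma(x)=P\ \Rightarrow\ g(x)\in S\cup\{b_n\}. \tag{4}$$

*When to apply the test.* For $n\in K$, let $t(n)$ be the running time of $\varphi_n(n)$. We show that there is a constant $c$ with

$$t(\ell(x))\le x+c\quad\text{for all misplaced }x. \tag{5}$$

Define $\varphi_k$ as follows. On input $n$, wait for $\varphi_n(n)$ to halt, and compute the finite set

$$F_n=\{g(x):\ x\le t(n),\ \ell(x)=n,\ x\text{ is rejected}\}.$$

Then search for an $s$ such that $F_n\setminus S_s$ has exactly one element, and output this element. By (4), $F_n\subseteq S\cup\{b_n\}$. Hence $b_n\in F_n$ implies $\varphi_k(n)=b_n$, and so $n<k$ by (1).

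Now let $x$ be misplaced and let $n=\ell(x)$. If $x\le t(n)$, then $b_n\in F_n$ by (3) and (4), so $n<k$. Therefore (5) holds for any $c\geq 0$ which bounds the finitely many values $t(n)$ with $n\in K$ and $n<k$.

*The reduction.* Fix $z_0\in S$. Let $h(x)=z_0$ if $\varphi_{\ell(x)}(\ell(x))$ halts within $x+c$ steps and $x$ is rejected, and let $h(x)=g(x)$ otherwise. The function $h$ is computable. In the first case $\gamma(x)=P=\beta(z_0)$ by (4). In the second case $x$ is not misplaced, by (3)–(5). So $\gamma=\beta\circ h$. □

**Claim 2.** *$\mathcal B$ is not TxtBC-learnable.*

**Proof.** Suppose that $M$ TxtBC-learns $\mathcal B$. Take $\sigma$ for $P$ as in Lemma 2.2(a), and take $m$ with $\sigma\in P_m^*$. Let $\psi$ be the partial computable function which, on input $n$, searches for a number $i$ and strings $\tau_z\in Q_z^*$ such that

$$\langle z,i\rangle\in W_{M(\sigma\tau_z)}\quad\text{and}\quad\langle z,i\rangle\text{ does not occur in }\tau_z \tag{6}$$

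for each of $z=\langle n,0\rangle,\dots,\langle n,n+1\rangle$, and outputs $i$.

The search succeeds for every $n\ge m$. Indeed, each $z$ of level $n$ has a string $\tau_z\in Q_z^*$ with $C_z\subseteq W_{M(\sigma\tau_z)}$. If $z\in S$, the empty string will do. If $z\notin S$, such a string exists because $M$ learns $Q_z$ from a text beginning with $\sigma$. Every sufficiently large $i$ then satisfies (6) for the finitely many $z$ in question.

Since $\psi$ has infinitely many indices, there is $n\ge m$ with $\varphi_n=\psi$. Let $i=\varphi_n(n)$ and $z=b_n$, and let $\tau_z$ be the string found on input $n$. By (2) and (6), all entries of $\tau_z$ lie in $Q_z\setminus\{\langle z,i\rangle\}\subseteq P$. So $W_{M(\sigma\tau_z)}=P$ by the choice of $\sigma$. Now (6) puts $\langle b_n,\varphi_n(n)\rangle$ into $P$, contrary to (2). □

Theorem 4.1 follows. □

## 5. Conclusion

Uniqueness of the computable numbering implies neither explanatory nor behaviorally correct learnability, and both counterexamples rest on the single property (1).

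The two examples differ in uniformity. In Section 3, the reductions in both directions are computed from a program for $\gamma$. In Section 4, the reduction also uses the constant $c$, which our proof does not compute.

**Open Problem.** Is there a computable family which is not TxtBC-learnable and for which a reduction between any two computable numberings can be computed from programs for these numberings?
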